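# Exact Ill-posedness and Posterior Contraction Rates for the Backward Heat Equation with Time-Dependent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian recovery of the initial state of a heat equation with smooth time-dependent diffusivity on a compact manifold of dimension $m$. The final state is observed in white noise on an open set, and no commutativity is assumed. We prove that the singular values satisfy $\ln(1/l_j)\sim sj^{2/m}$, where $s$ depends only on the history of the Riemannian volume, in two situations. In the first, there is no boundary and the geodesic flows are ergodic. In the second, the geometry is arbitrary and the absorption coefficient is almost any draw from a space-time Gaussian field of Matérn type. This field may be arbitrarily weak and confined to a small ball. In both situations we find the posterior covariance under a Matérn prior to leading order. In the second we also determine the optimal Hölder exponent of backward stability and the resulting polynomial contraction rates at intermediate times. An example shows that an arbitrarily small perturbation can change the rate of a commuting model.

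## 1 Introduction

Let $M$ be a smooth compact connected manifold of dimension $m$, possibly with boundary, and let $g_t$, $0\le t\le1$, be a smooth family of Riemannian metrics. Let $v$ solve
$$\partial_tv=\Delta_{g_t}v+Y_tv-qv,\qquad v|_{\partial M}=0,\qquad v(0)=u,\tag{1.1}$$
where $Y_t$ is a smooth vector field and $q(x,t)$ is real and continuous. This includes anisotropic diffusion and, after a change of variables, heat flow in a smoothly moving domain. The coefficients are known, and we wish to recover $u$ from
$$d=\mathcal Lu+n^{-1/2}\xi,\qquad \mathcal Lu=v(1)|_\omega,\tag{1.2}$$
where $\omega\subset M$ is open and nonempty and $\xi$ is white noise.

The Bayesian small noise theory of such problems began with Knapik, van der Vaart and van Zanten [13], who treated constant coefficients on an interval. Agapiou, Stuart and Zhang [2] allowed singular values $l_j\asymp\exp(-sj^b)$, provided the forward operator commutes with the prior and noise covariances. Commutativity was replaced by norm equivalences in [1, 15]. When the metric depends on time, the generators at different times need not commute with each other, and neither approach identifies the singular values or singular vectors of $\mathcal L$.

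On the deterministic side, the logarithmic convexity method of Agmon and Nirenberg [3] gives Hölder stability at intermediate times; see also [12]. Its exponent is governed by a pointwise bound on $\partial_tg_t$. Koch, Rüland and Salo [14] prove instability even for rough coefficients. As far as we know, neither the constant $s$ nor the exponent for a typical medium has been determined when $m\ge2$.

We determine both. Let $|\mathbb B^m|$ be the volume of the unit ball, and put
$$b=\frac2m,\qquad \kappa(t)=\frac{4\pi^2}{\big(|\mathbb B^m|\,\mathrm{Vol}(M,g_t)\big)^{b}},\qquad s(t)=\int_0^t\kappa,\qquad s=s(1),\qquad\theta(t)=\frac{s(t)}s .$$
We show that
$$\ln(1/l_j)\sim sj^b\tag{1.3}$$
under either of two hypotheses.

* **Ergodic media.** There is no boundary, and the geodesic flow of $g_t$ is ergodic for almost every $t$. Then (1.3) holds for every $Y$, $q$ and $\omega$.
* **Random absorption.** The metrics are arbitrary, and $q$ is drawn once from a Gaussian field which is nondegenerate on some small region at every time. Then (1.3) holds almost surely, with a power saving in the remainder. Moreover, $\theta(t)$ is the supremum of the valid Hölder exponents at time $t$.

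In both cases the posterior covariance is asymptotic, in trace norm, to the prior covariance with its first $(\ln n/2s)^{1/b}$ modes removed. In the second case the posterior for $v(t)$ has squared contraction rate $n^{-\theta(t)+o(1)}$, and this exponent is minimax. Some hypothesis is needed: we give a commuting model with rate $n^{-1/10+o(1)}$, which becomes $n^{-1/2+o(1)}$ after an arbitrarily small local perturbation.

Several ideas come from elsewhere. Phase space volume is the classical adiabatic invariant of ergodic systems [16], and Lemma 2.1 starts from the volume formula used in [8]. The ergodic case combines the variance argument of quantum ergodicity [7] with averaging by conjugation, as used by Sjöstrand for damped waves [18]. Here the averaging acts through a double commutator. The use of analytic dependence on a random perturbation is inspired by Hager and Sjöstrand [11]; see [19] for related observations in physics. Lemma 3.6 adapts the frequency method of [17, 10, 5].

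Section 2 fixes the setting. Section 3 contains the main results on $\mathcal L$, Theorems 3.2 and 3.3. Section 4 derives the contraction rates. Technical lemmas are placed at the ends of these two sections, and Section 5 gives examples.

## 2 Notation and Problem Setting

### 2.1 Notation

Let $H=L^2(M,g_0)$, with norm $\|\cdot\|$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$. Constants $c,C>0$ change from line to line and may depend on the coefficients.

Let $\rho_t$ be the density of $\mathrm{vol}_{g_t}$ with respect to $\mathrm{vol}_{g_0}$. Then $f=\rho_t^{1/2}v$ satisfies
$$f'=-(A_t+Z_t+V)f.\tag{2.1}$$
Here $A_t=\rho_t^{1/2}(1-\Delta_{g_t})\rho_t^{-1/2}\ge1$ is self-adjoint with Dirichlet conditions, $Z_t$ is a skew-symmetric first order operator, and $V-q$ is a fixed smooth function.

Write $U(t,r)$ for the propagator and $U=U(1,0)$. The singular values of $\mathcal L$ and $U$ are $l_j$ and $\tilde l_j$. An *adjoint solution* is a function $p(r)=U(t,r)^*p(t)$. It solves an equation of the form (2.1) in reversed time, and $\langle f,p\rangle$ is constant. We use the standard parabolic $L^p$ and interior estimates freely.

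By Weyl's law, with the remainder given by Dirichlet–Neumann bracketing, the eigenvalues of $A_t$ satisfy
$$\lambda_j(t)=\kappa(t)j^b+O(j^{3b/4})\tag{2.2}$$
uniformly in $t$. Let $\varphi_j(t)$ be orthonormal eigenfunctions, and let $E_N$ project onto $\varphi_1(0),\dots,\varphi_N(0)$. Put $\Sigma_N=\sum_{j\le N}j^b$. The space $H^\gamma$ has norm $\|u\|_\gamma=\|A_0^{\gamma/2}u\|$.

**Lemma 2.1.** *Let $f_1,\dots,f_N$ be solutions with independent initial values in $H^1$. Let $\Pi(t)$ project onto their span and put $e=\mathrm{Tr}(A\Pi)$. Then*
$$(\ln\|f_1\wedge\dots\wedge f_N\|)'=-e+O(N),\qquad e'\le Ce.\tag{2.3}$$
*If $\partial M=\emptyset$, then also*
$$e'\le\mathrm{Tr}\big((A'-[A,Z])\Pi\big)+CN.\tag{2.4}$$
*In that case $Z_t$ may be any smooth family of skew first order pseudodifferential operators, and $V$ any bounded family of operators.*

*Proof.* The first identity is the derivative of a Gram determinant. Next, $\Pi'$ is the sum of $-\Pi^\perp(A+Z+V)\Pi$ and its adjoint. With $G=\Pi^\perp A\Pi$ this gives
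$$e'=\mathrm{Tr}(A'\Pi)-2\|G\|_{HS}^2-2\,\mathrm{Re}\langle G,(Z+V)\Pi\rangle_{HS}.$$
Since $A'\le CA$ and $\|(Z+V)\Pi\|_{HS}^2\le Ce$, we obtain $e'\le Ce$. In particular the solutions stay independent. For (2.4), apply Cauchy–Schwarz only to the term containing $V$. Skewness gives $2\,\mathrm{Re}\langle G,Z\Pi\rangle_{HS}=\mathrm{Tr}([A,Z]\Pi)$. ∎

For $N=1$, the *frequency* $\nu=\langle Af,f\rangle/\|f\|^2$ satisfies
$$(\ln\|f\|)'=-\nu+O(1),\qquad \nu(t)\le e^{C(t-r)}\nu(r)\quad(r\le t).\tag{2.5}$$
Also, expanding $\mathrm{Tr}((A-\lambda_N)\Pi)$ in eigenfunctions gives
$$e-\sum_{j\le N}\lambda_j=\sum_{j\le N}(\lambda_N-\lambda_j)\|\Pi^\perp\varphi_j\|^2+\sum_{j>N}(\lambda_j-\lambda_N)\|\Pi\varphi_j\|^2\ge0.\tag{2.6}$$

### 2.2 Bayesian setting

The prior is $N(0,\tau^2\mathcal C_0)$ with $\mathcal C_0=A_0^{-\alpha}$. Throughout, $\alpha>m/2$, $\alpha\ge1$ and $\ln\tau=o(\ln n)$. Put
$$L=\ln(\tau\sqrt n),\qquad K=(I+e^{2L}\mathcal C_0^{1/2}\mathcal L^*\mathcal L\mathcal C_0^{1/2})^{-1},\qquad B=\mathcal C_0^{1/2}K^{1/2}.$$
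The posterior is $\mu^d=N(\bar u,\mathcal C)$, where $\mathcal C=\tau^2BB^*$ and $\bar u=n\mathcal C\mathcal L^*d$; see [15]. The operator $B$ maps $H$ onto $H^\alpha$, and
$$\|Bh\|_\alpha^2+e^{2L}\|\mathcal LBh\|^2=\|h\|^2.\tag{2.7}$$

When the data come from a fixed $u^\dagger$, the covariance of $\bar u$ is $\tau^2B(I-K)B^*\le\mathcal C$. As in [2], we write
$$\mathrm{MISE}=\mathbb E\|\bar u-u^\dagger\|^2,\qquad \mathrm{SPC}=\mathbb E\int\|u-u^\dagger\|^2\mu^d(du)=\mathrm{MISE}+\mathrm{Tr}\,\mathcal C.$$

### 2.3 Model assumptions

Let $a_t(x,\xi)=|\xi|_{g_t}^2$ on $T^*M$, and let $\beta_t=\partial_t\ln a_t$.

**Assumption 2.2.** *One of the following holds.*

**(E)** *$\partial M=\emptyset$. For almost every $t$, the time averages of $\beta_t$ along the geodesic flow of $g_t$ converge, Liouville almost everywhere, to a constant.*

**(R)** *$q$ is drawn from a Gaussian measure on $C(M\times[0,1])$ whose Cameron–Martin space contains $C_c^\infty(O)$. Here $O$ is relatively open in $(M\setminus\partial M)\times[0,1]$ and meets every time slice.*

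**Remark 2.3.** Condition (E) holds when the flows are ergodic, in particular for metrics of negative sectional curvature. It also holds on the circle.

Condition (R) holds for $q=q_0+\varepsilon\chi\mathcal W$. Here $q_0$ is continuous, $\varepsilon>0$, $\chi$ is a nonzero smooth bump on $M$, and $\mathcal W$ is a space-time Matérn field of any finite smoothness. Statements under (R) hold for almost every $q$, and $\mathbb E$ refers only to the observational noise.

## 3 Characterization of the Forward Operator

We begin with bounds which hold in every medium.

**Theorem 3.1.** *For all large $\Lambda$,*
$$\|Uu\|\ge e^{-\Lambda}\|u\|\quad\Longrightarrow\quad\|\mathcal Lu\|\ge e^{-\Lambda^{2/3}}\|Uu\|.\tag{3.1}$$
*Moreover $\ln l_j=\ln\tilde l_j+O(j^{2b/3})$, and*
$$\sum_{j\le N}\ln(1/\tilde l_j)\ge(s-o(1))\Sigma_N.\tag{3.2}$$

*Proof.* By (2.5), the hypothesis of (3.1) forces $\nu\le C\Lambda$ on $[\frac12,1]$. Lemma 3.6 then gives the conclusion.

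Applying (2.5) on $\mathrm{Ran}\,E_j$ gives $\tilde l_j\ge e^{-Cj^b}$. Hence (3.1) applies with $\Lambda=Cj^b$ on the span of the first $j$ right singular vectors of $U$. Together with $l_j\le C\tilde l_j$, this compares the singular values. Finally, (3.2) follows from (2.3), (2.6) and (2.2). ∎

Thus (1.3) describes the slowest decay possible in the averaged sense (3.2). The same argument on $[0,t]$, for fixed $t>0$, bounds the singular values of $U(t,0)$ by $Ce^{-cj^b}$.

**Theorem 3.2 (Ergodic media).** *Under (E), $\ln(1/l_j)\sim sj^b$.*

*Proof.* We find an $N$-dimensional space of solutions whose energy stays nearly minimal in a suitable equivalent norm. We complexify $H$.

*Step 1: change of norm.* Let $X=a^{-1/2}\{a,\cdot\}$, and let $\Gamma_\sigma$ be its flow, the geodesic flow at speed two. If $i\zeta$ is the principal symbol of $Z$, then $A'-[A,Z]$ has principal symbol $a\tilde\beta$, where
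$$\tilde\beta=\beta-X(\zeta/\sqrt a).$$
The functions $\beta$ and $\tilde\beta$ have the same limiting time averages. Differentiating the volume of $\{a_t\le1\}$ shows that their Liouville mean is $\kappa'/\kappa$.

Fix $T>0$ and define
$$\phi=-\frac1{4T}\int_{-T}^T(T-|\sigma|)^2\,\tilde\beta\circ\Gamma_\sigma\,d\sigma,\qquad \psi=\frac1{2T}\int_{-T}^T\tilde\beta\circ\Gamma_\sigma\,d\sigma-\frac{\kappa'}\kappa .$$
Both are homogeneous of degree zero and smooth in $t$. Two integrations by parts give
$$\tilde\beta-X^2\phi=\kappa'/\kappa+\psi .$$
The function $\psi$ is bounded independently of $T$. By (E) and dominated convergence,
$$\varepsilon_T:=\int_0^1\|\psi_t\|_{L^2(S^*M)}\,dt\longrightarrow0\qquad(T\to\infty).$$

Let $\Phi_t$ be a smooth family of self-adjoint pseudodifferential operators of order zero with principal symbols $\phi_t$. The operators $[\Phi,[\Phi,A]]$, $[\Phi,Z]$ and $\Phi'$ are bounded. Therefore $e^\Phi f$ solves (2.1) with $Z$ replaced by the skew operator $\hat Z=Z+[\Phi,A]$, and with $V$ replaced by a bounded operator. Since $[A,[\Phi,A]]$ has principal symbol $aX^2\phi$,
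$$A'-[A,\hat Z]=\frac{\kappa'}\kappa A+A^{1/2}\Psi A^{1/2},$$
where $\Psi$ is self-adjoint of order zero with principal symbol $\psi$.

*Step 2: the remainder.* Transport $\mathrm{Ran}\,E_N$ by the conjugated equation, and define $\Pi$ and $e$ as in Lemma 2.1. Let $P$ be the spectral projection of $A_t$ onto $[0,2\lambda_N(t)]$.

We use two standard facts, for fixed $t$ and $T$ as $N\to\infty$. The local Weyl law [7] says that $\|\Psi P\|_{HS}^2/\mathrm{rank}\,P$ tends to the Liouville mean of $\psi^2$. Also $\|\Psi P^\perp\|$ tends to the essential norm of $\Psi$, which is $\sup|\psi|$.

Split $A^{1/2}\Pi$ into its parts under $P$ and $P^\perp$. By (2.6),
$$\|P^\perp A^{1/2}\Pi\|_{HS}^2\le2\Big(e-\sum_{j\le N}\lambda_j\Big).$$
Hence
$$\mathrm{Tr}(A^{1/2}\Psi A^{1/2}\Pi)\le2\sqrt{2\lambda_Ne}\;\|\Psi P\|_{HS}+2\|\Psi P^\perp\|\Big(e-\sum_{j\le N}\lambda_j\Big).$$
Put $y=e/(\kappa\Sigma_N)$. Since $N\lambda_N\le Ce$, inequality (2.4) yields
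$$y'\le\delta_N(t)\,y+C(y-1)+o(1),\qquad y(0)=1+o(1).$$
Here $\delta_N\ge0$ is uniformly bounded for fixed $T$, and $\limsup_N\delta_N(t)\le C\|\psi_t\|_{L^2}$. The constants $C$ do not depend on $T$. Gronwall's inequality gives
$$\limsup_{N\to\infty}\,\sup_t\,y\le1+C\varepsilon_T.$$

*Step 3: conclusion.* The maps $e^{\pm\Phi}$ change $N$-dimensional volumes by a factor at most $e^{C_TN}$. Thus (2.3) gives
$$\sum_{j\le N}\ln(1/\tilde l_j)\le(1+C\varepsilon_T+o(1))\,s\Sigma_N.$$
Letting $T\to\infty$ and using (3.2), we see that the sum is asymptotic to $s\Sigma_N$. Its terms are nondecreasing. Comparing the sums up to $N$ and up to $(1\pm\epsilon)N$ therefore gives $\ln(1/\tilde l_N)\sim sN^b$. Theorem 3.1 transfers this to $l_N$. ∎

Random absorption removes the geometric hypothesis. It also gives control of every individual solution.

**Theorem 3.3 (Random absorption).** *Assume (R). Almost surely, for each $\zeta\in(\frac34,1)$ there is a constant $C$ with the following properties.*

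*(i) $|\ln(1/l_j)-sj^b|\le Cj^{\zeta b}$ for all $j$.*

*(ii) For all $u\in H$, $t\in[0,1]$ and $\Lambda\ge1$,*
$$\|v(t)\|\le e^{C\Lambda^\zeta}\Big(e^{-s(t)\Lambda}\|u\|+e^{(s-s(t))\Lambda}\|\mathcal Lu\|\Big).$$

*(iii) For all $N$, $u\in\mathrm{Ran}\,E_N$ and $t\in[0,1]$,*
$$\|v(t)\|\ge\exp\big(-s(t)N^b-CN^{\zeta b}\big)\|u\|.$$

*In particular, for $0<t<1$, the estimate $\|v(t)\|\le C_\vartheta\|u\|^{1-\vartheta}\|\mathcal Lu\|^\vartheta$ holds if $0<\vartheta<\theta(t)$ and fails if $\vartheta>\theta(t)$.*

*Proof.* Let $N$ be large. Put
$$\Lambda=N^b,\qquad\eta=\zeta-\tfrac34,\qquad I_N=\lceil\Lambda^{1/4}\rceil,\qquad t_i=i/I_N.$$
Call a solution $f$ *low* if $f(0)\in\mathrm{Ran}\,E_N$, and let $F(t)$ be the space of values of low solutions at time $t$. By (2.5), low solutions have frequency at most $C\Lambda$. Call an adjoint solution $p$ on $[0,t]$ *high* if $p(t)\perp F(t)$. It is then orthogonal to $F$ at all earlier times.

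*Step 1: comparison of low and high solutions.* Let $r<t$ be consecutive grid points and let $\delta=t-r$. We claim that, for all nonzero low $f$ and high $p$,
$$\frac{\|p(r)\|}{\|p(t)\|}\le\exp(C\Lambda^{1/2+\eta})\,\frac{\|f(t)\|}{\|f(r)\|}.\tag{3.3}$$
Suppose first that the frequency of $p$ at $r+\delta/2$ exceeds $C_0\Lambda$. By (2.5) in reversed time, the left side is at most $Ce^{-cC_0\delta\Lambda}$. The ratio on the right is at least $e^{-C\delta\Lambda}$. So (3.3) holds if $C_0$ is a large constant.

Otherwise both frequencies are $O(\Lambda)$ on $[r,r+\delta/2]$. Lemma 3.7 then supplies a test function $W$, and inserting it in Lemma 3.5 gives (3.3).

*Step 2: the common decay rate.* By counting dimensions, there is a nonzero high $p$ with
$$p(t)\in\mathrm{span}\{\varphi_1(t),\dots,\varphi_{N+1}(t)\}.$$
For this $p$, (2.5) shows that the left side of (3.3) is at least $\exp(-\delta\lambda_{N+1}(t)-C\sqrt\Lambda)$.

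There is also a nonzero low $f$ with $f(t)\perp\varphi_1(t),\dots,\varphi_{N-1}(t)$. For this $f$, the ratio on the right of (3.3) is at most $\exp(-\delta\lambda_N(t)+C\sqrt\Lambda)$.

By (2.2), both $\delta\lambda_N(t)$ and $\delta\lambda_{N+1}(t)$ equal $(s(t)-s(r))\Lambda+O(\sqrt\Lambda)$. Use each of these two choices in (3.3), leaving the other solution arbitrary, and multiply over grid intervals. With $R=C\Lambda^\zeta$ we obtain, for any grid points $r\le t$,
$$\|f(r)\|\le e^{R+(s(t)-s(r))\Lambda}\|f(t)\|\qquad\text{for all low }f,\tag{3.4}$$
$$\|p(r)\|\le e^{R-(s(t)-s(r))\Lambda}\|p(t)\|\qquad\text{for all high }p.\tag{3.5}$$

Taking $r=0$ and $t=1$ gives $\tilde l_N\ge e^{-s\Lambda-R}$ and $\tilde l_{N+1}\le e^{-s\Lambda+R}$. With Theorem 3.1 this proves (i). Part (iii) follows from (3.4), because moving to a neighbouring grid point costs only $e^{C\Lambda^{3/4}}$.

*Step 3: arbitrary solutions.* Write $U(t_i,0)u=x_i+y_i$, with $x_i\in F(t_i)$ and $y_i\perp F(t_i)$. By duality, (3.5) gives
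$$\|y_i\|\le e^{R-s(t_i)\Lambda}\|u\|.$$
Let $z_{i+1}$ be the projection of $U(t_{i+1},t_i)y_i$ onto $F(t_{i+1})$. Then
$$U(t_{i+1},t_i)x_i=x_{i+1}-z_{i+1},\qquad\|z_{i+1}\|\le C\|y_i\|.$$
Solving this recursion backwards within $F$ and using (3.4),
$$\|x_i\|\le e^{R+(s-s(t_i))\Lambda}\|Uu\|+C\sum_{j=i}^{I_N-1}e^{R+(s(t_{j+1})-s(t_i))\Lambda}\|y_j\|.$$
The sum is at most $e^{CR-s(t_i)\Lambda}\|u\|$. Moreover, (3.1) gives
$$\|Uu\|\le e^{C\Lambda^{2/3}}\|\mathcal Lu\|+e^{-s\Lambda}\|u\|.$$
This proves (ii) at grid points when $\Lambda=N^b$. Rounding $t$ and $\Lambda$ changes the exponents by $O(\Lambda^{3/4})$, so (ii) holds in general.

For the last assertion, take $\|u\|=1$ and $\Lambda=\max\{1,s^{-1}\ln(1/\|\mathcal Lu\|)\}$ in (ii). Conversely, $\mathrm{Ran}\,E_N$ contains a unit vector with $\|\mathcal Lu\|\le l_N$. By (i) and (iii), these vectors exclude every $\vartheta>\theta(t)$. ∎

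The law (1.3) also determines the singular subspaces.

**Proposition 3.4.** *Suppose (1.3) holds, and let $P_N$ project onto the first $N$ right singular vectors of $U$. Then $\|P_N-E_N\|_{HS}^2=o(N)$.*

*Proof.* Transport the first $N$ left singular vectors backwards by the adjoint equation. At time zero their span is $\mathrm{Ran}\,P_N$. Put $y=e/(\kappa\Sigma_N)$.

By (2.6), $y\ge1-o(1)$. By (2.3) and (1.3), $\int_0^1\kappa y=s+o(1)$. Hence $y\to1$ in $L^1(0,1)$. Since (2.3) also gives $y(0)\le e^{Ct}y(t)$, it follows that $y(0)\to1$.

The right side of (2.6) at time zero is therefore $o(N^{1+b})$. For $|j-N|>\epsilon N$ we have $|\lambda_j-\lambda_N|\ge c_\epsilon N^b$. Thus $\|P_N-E_N\|^2_{HS}\le2\epsilon N+o(N)$ for every $\epsilon>0$. ∎

It remains to prove the three lemmas used above. Under (R), fix a relatively open set $O'$, with compact closure in $O$, which meets every time slice. Let $\mathcal D$ be the space of smooth functions compactly supported in $O'\cap\{0<t<1\}$.

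**Lemma 3.5.** *Assume (R). There is an integer $k$ and, almost surely, a constant $C$ such that*
$$\Big|\int_0^t\langle Wf,p\rangle\,dr\Big|\le CN^{20}\|W\|_{C^k}\|f(t)\|\,\|p(t)\|$$
*for all $N$, all grid points $t=i/I_N$, all low $f$, all high $p$ on $[0,t]$, and all $W\in\mathcal D$.*

*Proof.* Define
$$\mathbf f(V)=U(t,0)\varphi_1(0)\wedge\dots\wedge U(t,0)\varphi_N(0).$$
This is an entire function of $V$. On bounded sets of complex potentials, $\|\mathbf f\|\le e^{CN}$. On bounded sets of real potentials, (2.3) gives $\|\mathbf f\|\ge e^{-CN^3}$, since $b\le2$.

*One direction.* Fix $K_0$, and let $V,W$ be real with $\|V\|_\infty\le K_0+1$ and $\|W\|_\infty\le1$. Write $\mathbf f(z)=\mathbf f(V+zW)$. By Cauchy's estimates on $|z|\le4$, it has a Taylor polynomial $\pi$ of degree $D\le CN^3$ such that
$$\|\mathbf f-\pi\|+\|\mathbf f'-\pi'\|\le\tfrac12\|\mathbf f\|\qquad\text{on }[-1,1].$$
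In an orthonormal basis of the span of its coefficients, $\pi$ has at most $D+1$ coordinates $\pi_i$. Let $y\ge1$. Each coordinate satisfies $|\pi_i'|\le y|\pi_i|$ at distance at least $D/y$ from its roots. Hence $\|\mathbf f'\|\le2y\|\mathbf f\|$ on $[-1,1]$, outside a set of measure at most $CN^9/y$.

Suppose also that $W$ has Cameron–Martin norm at most one. Let
$$\mathcal B=\{V:\ \|V\|_\infty\le K_0,\ \ \|\partial_W\mathbf f(V)\|>2y\|\mathbf f(V)\|\}.$$
By Fubini's theorem, $\mathbb P(V+zW\in\mathcal B)\le CN^9/y$ for some $z\in[-1,1]$. The Cameron–Martin density for this shift has second moment at most $e$; see [6]. Cauchy–Schwarz therefore gives
$$\mathbb P(V\in\mathcal B)\le CN^{9/2}y^{-1/2}.\tag{3.6}$$

*All directions.* Choose $\chi\in C_c^\infty(O)$ equal to one on $O'$. By the closed graph theorem, the Cameron–Martin norm of $\chi W$ is bounded by some $C^{k'}$ norm of $W$.

Embed $M\times[0,1]$ in a closed manifold. Multiply its Laplace eigenfunctions by $\chi$ and by suitable factors $cj^{-C}$. This gives functions $W_j$ with supremum and Cameron–Martin norms at most one. For some $k$, every $W\in\mathcal D$ has an expansion
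$$W=\sum_jc_jW_j,\qquad\sum_jj^4|c_j|\le C\|W\|_{C^k}.$$
Apply (3.6) to $W_j$ with $y=j^4N^{20}$. The probabilities are summable over $j$, over $N$, and over the $O(N^{1/2})$ grid points. The Borel–Cantelli lemma, applied for each integer $K_0$, shows that almost surely
$$\|\partial_W\mathbf f\|\le CN^{20}\|W\|_{C^k}\|\mathbf f\|.$$

Finally, let $\|f(t)\|=\|p(t)\|=1$. Complete $f=f_1$ to a basis of low solutions which is orthonormal at time $t$. This change of basis multiplies $\mathbf f$ by a constant. Pairing the derivative of $f_1\wedge\dots\wedge f_N$ with the unit vector $p\wedge f_2\wedge\dots\wedge f_N$ gives $\langle\partial_Wf(t),p(t)\rangle$. By Duhamel's formula this equals $-\int_0^t\langle Wf,p\rangle\,dr$. ∎

**Lemma 3.6.** *Fix $\eta,C_0>0$ and let $\Lambda$ be large. If a solution $f$ has frequency at most $C_0\Lambda$ on $[t_0-\Lambda^{-1/2},t_0]$, then*
$$\|f(t_0)\|_{L^2(\mathcal O)}\ge\exp(-\Lambda^{1/2+\eta})\|f(t_0)\|$$
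*for every ball $\mathcal O$ of radius $\Lambda^{-2}$. The same holds for adjoint solutions, with time reversed.*

*Proof.* We work with $v$ and shift time so that $t_0=0$. If there is a boundary, apply a smooth family of diffeomorphisms making the boundary normal coordinates independent of $t$. Then extend $v$ oddly to the double of $M$. The leading coefficients are now Lipschitz and the others are bounded, which is all we use.

By (2.5) and parabolic regularity, we may normalize so that
$$|v|+|\nabla v|\le1\ \ \text{for }-\tfrac12\Lambda^{-1/2}\le t\le0,\qquad\|v(0)\|\ge e^{-C\sqrt\Lambda}.$$
Near any point, choose coordinates in which
$$\partial_tv=\mathrm{div}(\mathsf a\nabla v)+O(|v|+|\nabla v|),\qquad\mathsf a(0,0)=I.$$
Fix $0<\epsilon<\min(\frac14,\frac\eta8)$. We claim that for a small fixed $R$, any $D\ge\sqrt\Lambda$ and any $\varrho\le R$,
$$\|v(0)\|_{L^2(|x|<R)}\ge e^{-D}\quad\Longrightarrow\quad\|v(0)\|_{L^2(|x|<\varrho)}\ge\exp(-CD\varrho^{-4\epsilon}).\tag{3.7}$$

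The claim implies the lemma. Its hypothesis holds at some centre with $D=C\sqrt\Lambda$. A bounded number of applications with $\varrho=R/4$, along a chain of balls, makes it hold at every centre with a larger $C$. A final application with $\varrho=c\Lambda^{-2}$ gives the result.

To prove (3.7), put $\sigma_0=c_0/D$ with $c_0$ small. Let $0<h\le\sigma_0$, and consider the times for which $\sigma=h-t\in[h,2\sigma_0]$. Let $\chi$ equal one for $|x|\le3R$ and vanish for $|x|\ge4R$. Set
$$w=\chi v\,e^{-|x|^2/(8\sigma)}.$$
The Gaussian upper bound for the propagator [4] gives
$$\|v(0)\|_{L^2(|x|<R)}\le C\|v(t)\|_{L^2(|x|<2R)}+Ce^{-cR^2/|t|}.$$
For small $c_0$ it follows that
$$\|w(t)\|\ge c\,e^{-D-R^2/(2\sigma)}.\tag{3.8}$$

Direct calculation gives $w'=-Sw+Tw+G$, where
$$S=-\mathrm{div}\,\mathsf a\nabla+Q,\qquad Q=\frac{2|x|^2-\mathsf ax\cdot x}{16\sigma^2},\qquad T=\frac1{2\sigma}\Big(\mathsf ax\cdot\nabla+\frac m2\Big),$$
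$$\|G\|\le C\big(\|w\|+\|\nabla w\|+\sigma^{-1}\|xw\|\big)+C_Re^{-9R^2/(8\sigma)}.$$
By (3.8), the last term is at most $\|w\|$.

Put $\mathsf n=\langle Sw,w\rangle/\|w\|^2$. The uncertainty inequality gives $\mathsf n\ge c/\sigma$, so $\|G\|^2\le C\mathsf n\|w\|^2$. Write $\epsilon'=R+\sigma$. Integration by parts, using only first derivatives of $\mathsf a$, gives
$$2\langle Sw,Tw\rangle=\frac{\langle\mathsf a\nabla w,\nabla w\rangle-\langle Qw,w\rangle}\sigma+O(\epsilon'/\sigma)\langle Sw,w\rangle,$$
$$\langle S'w,w\rangle=\frac2\sigma\langle Qw,w\rangle+O(1)\langle Sw,w\rangle,\qquad\langle Tw,w\rangle=O(\epsilon'/\sigma)\|w\|^2.$$
Differentiating $\mathsf n$ and completing the square, we obtain for small $R$ and large $\Lambda$
$$\mathsf n'\|w\|^2\le\langle S'w,w\rangle+2\langle(S-\mathsf n)w,Tw\rangle+\|G\|^2\le\frac{1+\epsilon}\sigma\,\mathsf n\|w\|^2 .$$
Thus $\sigma^{1+\epsilon}\mathsf n$ is nonincreasing in $t$. The same bounds give $-2\mathsf n\le(\ln\|w\|)'\le-\mathsf n/2$.

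By (3.8), $\ln\|w\|$ falls by at most $CD$ as $\sigma$ goes from $2\sigma_0$ to $\sigma_0$. Hence $\sigma_0\mathsf n\le CD$ at $\sigma=\sigma_0$. Integrating onwards to $\sigma=h$ gives
$$\exp\big(-CD(\sigma_0/h)^\epsilon\big)\le\|w(0)\|\le\|v(0)\|_{L^2(|x|<\varrho)}+Ce^{-\varrho^2/(8h)}.$$
Choose $\sigma_0/h=C_1\varrho^{-4}$ with $C_1$ large. The last term is then at most half the left side, and (3.7) follows. ∎

**Lemma 3.7.** *Fix $0<\eta<\frac14$ and let $\Lambda$ be large. Let a solution $f$ and an adjoint solution $p$ have frequencies $O(\Lambda)$ on $[r,r+4\Lambda^{-1/2}]$. Then there is a nonzero $W\in\mathcal D$, supported in that time interval, such that*
$$\Big|\int\langle Wf,p\rangle\,dt\Big|\ge\exp(-C\Lambda^{1/2+\eta})\|W\|_{C^k}\|f(r)\|\,\|p(r)\|.$$

*Proof.* Normalize $\|f(r)\|=\|p(r)\|=1$, and put $D=\Lambda^{1/2+\eta}$. On the given interval both norms lie between $e^{-C\sqrt\Lambda}$ and $e^{C\sqrt\Lambda}$. On its middle half, both functions have space-time $C^{1/2}$ norm at most $e^{C\sqrt\Lambda}$.

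By compactness, $O'$ contains a relative space-time ball of fixed radius about some point of each time slice. Lemma 3.6 gives a point next to such a centre, at time $r+2\Lambda^{-1/2}$, where $|f|\ge e^{-CD}$.

Consider the backward parabolic cylinder of radius $\Lambda^{-1}$ at this point. If $|f|$ is more than twice as large somewhere in the cylinder, move there and repeat. The process stops after $O(D)$ steps. The total displacement is $o(1)$ in space and $o(\Lambda^{-1})$ in time.

At the final point $(x_1,t_1)$, the interior gradient estimate shows that $|f(\cdot,t_1)|\ge e^{-CD}$ on the whole ball of radius $\Lambda^{-2}$ about $x_1$. Apply Lemma 3.6 to $p$ on this ball at time $t_1$. We obtain a point where $|fp|\ge e^{-CD}$.

By the Hölder bound, $fp$ keeps its sign and half its size on a space-time ball of radius $e^{-C'D}$ about that point. Take $W$ to be a standard nonnegative bump on this ball. ∎

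## 4 Posterior Contraction

Let $J=\lfloor(L/s)^{1/b}\rfloor$. All limits are as $n\to\infty$. We estimate in turn the error of the mean, the covariance, and the rate of contraction.

**Theorem 4.1 (MISE).** *Under Assumption 2.2, for $0\le\gamma\le\alpha$,*
$$\mathrm{MISE}\le CL^{-\gamma}\|u^\dagger\|_\gamma^2+o(\tau^2L^{m/2-\alpha}),$$
*where the last term does not depend on $u^\dagger$.*

*Proof.* The variance is $\tau^2\mathrm{Tr}(\mathcal C_0^{1/2}K(I-K)\mathcal C_0^{1/2})$, which is covered by Lemma 4.6(ii).

For the bias, let $P$ project onto the right singular vectors of $U$ with $\tilde l_j\ge e^{-2L}$. Each $h\in\mathrm{Ran}\,P$ is the value $p(0)$ of an adjoint solution with $\|p(1)\|\le e^{2L}\|h\|$. By (2.5), $\|h\|_1^2\le CL\|h\|^2$. So the spectral projection $E$ of $A_0$ onto $[0,4CL]$ satisfies $\|(I-E)P\|\le\frac12$. Define
$$u_1=Eu^\dagger+E(PEP)^{-1}P(I-E)u^\dagger,\qquad u_2=u^\dagger-u_1,$$
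with the inverse taken on $\mathrm{Ran}\,P$. Then $Pu_2=0$. For $\|u^\dagger\|_\gamma\le1$ we have
$$\|u_1\|_\alpha\le CL^{(\alpha-\gamma)/2},\qquad\|u_2\|\le CL^{-\gamma/2},\qquad\|\mathcal Lu_2\|\le Ce^{-2L}.\tag{4.1}$$
The formula for $\bar u$ gives
$$u^\dagger-\mathbb E\bar u=u_2+Bh,\qquad h=K^{1/2}\mathcal C_0^{-1/2}u_1-e^{2L}B^*\mathcal L^*\mathcal Lu_2.\tag{4.2}$$
By (2.7), $\|h\|\le\|u_1\|_\alpha+e^L\|\mathcal Lu_2\|$. Lemma 4.6(i) finishes the proof. ∎

**Theorem 4.2 (Covariance).** *Under Assumption 2.2,*
$$\|\mathcal C-\tau^2\mathcal C_0(I-E_J)\|_{tr}=o(\mathrm{Tr}\,\mathcal C),\qquad\mathrm{Tr}\,\mathcal C\sim\epsilon_n^2:=\frac{\tau^2}{(\alpha b-1)\kappa(0)^\alpha}\Big(\frac{\ln n}{2s}\Big)^{m/2-\alpha}.$$

*Proof.* By Lemma 4.6(ii), the difference has trace norm $o(\tau^2L^{m/2-\alpha})$. By (2.2), $\tau^2\sum_{j>J}\lambda_j(0)^{-\alpha}\sim\epsilon_n^2$. ∎

**Theorem 4.3 (Rate of contraction).**

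*(i) Let Assumption 2.2 hold, let $\tau$ be fixed, and let $u^\dagger\in H^\gamma$ with $\gamma>\alpha-m/2$. Then $\mathrm{SPC}\sim\epsilon_n^2$, and for every $\delta>0$,*
$$\mathbb E\,\mu^d\big\{u:\ (1-\delta)\epsilon_n\le\|u-u^\dagger\|\le(1+\delta)\epsilon_n\big\}\to1.$$

*(ii) Let (R) hold and take $\tau=(\ln n)^{-m}$. Then, with the infimum over all estimators,*
$$\sup_{\|u^\dagger\|_\alpha\le1}\mathrm{SPC}\ \sim\ \inf_{\hat u}\sup_{\|u^\dagger\|_\alpha\le1}\mathbb E\|\hat u-u^\dagger\|^2\ \sim\ \Big(\frac{\kappa(0)\ln n}{2s}\Big)^{-\alpha}.$$

*Proof.* (i) Theorem 4.1, with $\min(\gamma,\alpha)$ in place of $\gamma$, gives $\mathrm{MISE}=o(\epsilon_n^2)$. Under the posterior, $\|u-\bar u\|^2$ has mean $\mathrm{Tr}\,\mathcal C$. Its variance is at most $2\|\mathcal C\|\,\mathrm{Tr}\,\mathcal C$, which is $o(\epsilon_n^4)$ by Lemma 4.6(i). Chebyshev's inequality gives the claim.

(ii) The spread and the variance are $o(L^{-\alpha})$. Formula (4.2) with $u_1=u^\dagger$ and $u_2=0$ bounds the bias by $\|B\|$. Lemma 4.6(i) now gives the upper bound.

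For the lower bound, let $N=\lceil(1+\delta)J\rceil$ and choose $u\in\mathrm{Ran}\,E_N$ with
$$\|u\|_\alpha=1,\qquad\|\mathcal Lu\|\le l_N\|u\|\le n^{-1/2-c}.\tag{4.3}$$
The total variation distance between the laws of the data under $u$ and $-u$ tends to zero. The minimax risk is therefore at least $(1-o(1))\|u\|^2$, and $\|u\|^2\ge\lambda_N(0)^{-\alpha}$. Let $\delta\to0$. ∎

At positive times the function $s(t)$ determines the exponent of the rate. Write $v_u$ for the solution of (1.1) with initial value $u$.

**Theorem 4.4 (Intermediate times).** *Assume (R), and let $0<t<1$ and $\gamma\ge0$. Uniformly over $\|u^\dagger\|_\gamma\le1$,*
$$\mathbb E\int\|v_u(t)-v_{u^\dagger}(t)\|^2\,\mu^d(du)=n^{-\theta(t)+o(1)}.$$
*The minimax mean squared error for $v_{u^\dagger}(t)$ over this ball is also $n^{-\theta(t)+o(1)}$.*

*Proof.* Put $U_t=U(t,0)$. Theorem 3.3(ii) with $\Lambda=L/s$, together with (2.7), gives
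$$\|U_tB\|\le e^{-\theta(t)L+o(L)}.$$
The singular values of $U_tB$ are also bounded by $Ce^{-cj^b}$, so $\|U_tB\|_{HS}$ obeys the same estimate. This controls the spread and the variance.

For the bias, apply $U_t$ to (4.2), using (4.1) with $\gamma=0$. The norm of $h$ is at most a power of $L$, and Theorem 3.3(ii) bounds $U_tu_2$. This proves the upper bounds.

For the lower bounds, take $u$ as in (4.3). Theorem 3.3(iii) gives
$$\|U_tu\|^2\ge n^{-(1+\delta)^b\theta(t)-o(1)}.$$
By (2.7), $u=Bh$ with $\|h\|\le2$. So the spread $\tau^2\|U_tB\|_{HS}^2$ is at least $\tau^2\|U_tu\|^2/4$. After division by a power of $L$, the points $\pm u$ lie in the unit ball of $H^\gamma$, and the two-point argument applies again. Let $\delta\to0$. ∎

**Remark 4.5.**

i) The leading asymptotics do not depend on $Y$, on $\omega$, or on the size of the random perturbation. These quantities do affect the constants in Section 3, and hence how large $n$ must be.

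ii) In [2] the constant $s$ does not affect the logarithmic order of contraction, and the same is true here. Its accumulation in time does set the polynomial rates of Theorem 4.4.

iii) Under (E) we control all but $o(N)$ of the first $N$ singular directions, which suffices for traces. Theorems 4.3(ii) and 4.4 need every direction, and we have proved them only under (R).

We end the section with the lemma used in these proofs.

**Lemma 4.6.** *Let Assumption 2.2 hold.*

*(i) $\|B\|^2\le CL^{-\alpha}$. Under (R), $\|B\|^2\le(1+o(1))(\kappa(0)L/s)^{-\alpha}$.*

*(ii) For $X=K-(I-E_J)$ and for $X=K(I-K)$,*
$$\|\mathcal C_0^{1/2}X\mathcal C_0^{1/2}\|_{tr}=o(L^{m/2-\alpha}).$$

*Proof.* (i) By (2.7) and (3.1),
$$\|UB\|\le e^{-L+o(L)}.\tag{4.4}$$
Let $u=Bh$ with $\|h\|=1$. We may assume $\|u\|\ge L^{-\alpha}$. Then (4.4) and (2.5) show that the initial frequency satisfies $\nu(0)\ge cL$. Since $\alpha\ge1$, Jensen's inequality gives
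$$1\ge\|u\|_\alpha^2\ge\nu(0)^\alpha\|u\|^2.$$
This proves the first bound.

Under (R), Theorem 3.3(ii) and (2.5) give $te^{Ct}\nu(0)\ge\theta(t)L-o(L)$ for each fixed $t>0$. Letting $n\to\infty$ and then $t\to0$ gives $\nu(0)\ge(1-o(1))\kappa(0)L/s$, and the second bound follows.

(ii) Let $N=\lfloor(1-\epsilon)J\rfloor$. By (1.3) and (4.4), $\|P_NB\|\le e^{-cL}$. Proposition 3.4 and part (i) then give $\|E_NB\|_{HS}^2=o(JL^{-\alpha})$. Since $E_NK^{1/2}=\mathcal C_0^{-1/2}E_NB$ and $\epsilon$ is arbitrary,
$$\mathrm{Tr}(KE_J)=o(J).$$
Also $\mathrm{Tr}(I-K)\le\sum_j\min(1,e^{2L}l_j^2)=(1+o(1))J$. Therefore
$$\mathrm{Tr}\big((I-K)(I-E_J)\big)=\mathrm{Tr}(I-K)-J+\mathrm{Tr}(KE_J)=o(J).$$
The sum of these two traces bounds $\mathrm{Tr}\,K(I-K)$. Cauchy–Schwarz, applied to
$$K-(I-E_J)=KE_J-(I-K)(I-E_J),$$
shows that this operator also has trace norm $o(J)$.

In both cases, then, $\|X\|_{tr}=o(J)$, while $\mathcal C_0^{1/2}X\mathcal C_0^{1/2}$ has operator norm $O(L^{-\alpha})$ by (i). Compress the latter operator to the range of $I-E_{\lfloor\epsilon J\rfloor}$. This changes it by an operator of rank at most $2\epsilon J$, hence of trace norm at most $C\epsilon JL^{-\alpha}$. The compression has trace norm at most $C_\epsilon L^{-\alpha}\|X\|_{tr}$. Since $J\asymp L^{m/2}$, the result follows. ∎

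## 5 Examples

**A commuting model which is unstable.** On $M=(\mathbb R/2\pi\mathbb Z)^2$, with $\omega=M$ and $c>0$, consider
$$\partial_tv=e^{ct}\partial_1^2v+e^{-ct}\partial_2^2v-qv.$$
The volume is constant, so $b=1$, $s=1/\pi$ and $\theta(t)=t$.

When $q=0$, the forward operator and both covariances are diagonal in the Fourier basis. By time $t$ the mode $k\in\mathbb Z^2$ has been multiplied by
$$\exp\Big(-\frac{e^{ct}-1}c\,k_1^2-\frac{1-e^{-ct}}c\,k_2^2\Big).$$
Counting lattice points in ellipses gives
$$\ln(1/l_j)\sim\frac{2\sinh(c/2)}c\cdot\frac j\pi .$$
So (1.3) fails, and Assumption 2.2 cannot be dropped.

Hölder's inequality gives backward stability with exponent
$$\theta_0(t)=\frac{e^{ct}-1}{e^c-1}<t,$$
with equality for $u=\cos(k_1x_1)$. This is the exponent produced by logarithmic convexity. The decomposition (4.1)–(4.2) holds in every medium, so the proof of Theorem 4.4, using these two facts, gives the posterior and minimax rate $n^{-\theta_0(t)+o(1)}$.

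Now take $q=\varepsilon\chi\mathcal W$ as in Remark 2.3. For any $\varepsilon>0$, and however small the support of $\chi$, almost surely $\ln(1/l_j)\sim j/\pi$ and the rate is $n^{-t+o(1)}$. With $c=2\ln9$ and $t=\frac12$, the exponent changes from $\frac1{10}$ to $\frac12$.

**Hyperbolic surfaces.** Let $g_t$ be any smooth path of metrics of curvature $-1$ on a closed orientable surface of genus $\mathsf g\ge2$. The geodesic flows are ergodic [9], and the area is $4\pi(\mathsf g-1)$. Theorems 3.2 and 4.2 give, for every $Y$, $q$ and $\omega$,
$$\ln(1/l_j)\sim\frac j{\mathsf g-1},\qquad\mathrm{Tr}\,\mathcal C\sim\tau^2\,\frac{\mathsf g-1}{\alpha-1}\Big(\frac{\ln n}2\Big)^{1-\alpha}.$$
To leading order, the medium enters the posterior spread only through the genus.
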